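# Optimal per-claim reinsurance without risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies per-claim reinsurance under the expected value principle with loading factor $k>1$. The risk function is only assumed to respect first order stochastic dominance, so the Value at Risk, the one-period ruin probability and non-concave utilities are included. We consider compound Poisson portfolios with claims bounded by $M$ and an independent integrable background risk. We give a necessary and sufficient condition on the background risk for stop-loss (excess of loss) contracts to be optimal for all these risk functions, claim distributions and claim frequencies. For a normal background risk with variance $\sigma^2$ the condition is $M^2\le 2\sigma^2\ln k$. If the claim distribution allows arbitrarily small positive claims, any $\sigma>0$ suffices once the portfolio exceeds a size that does not depend on the risk function. Without background risk, stop-loss contracts are optimal up to $M$ for every translation invariant risk function, and this bound is sharp.

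KEY WORDS. Optimal reinsurance, Excess of loss, First order stochastic dominance, Value at Risk, Background risk.

A.M.S. CLASSIFICATION SUBJECT. 91G05, 91G70, 60E15.

JEL CLASSIFICATION. G22, D81.

## 1. INTRODUCTION

An insurer can seldom name the exact criterion by which its results will be judged. Theorems that fix the form of the optimal contract for a whole class of criteria are therefore especially useful. Borch (1960) and Arrow (1963) obtained the stop-loss contract for the variance and for concave utilities. Van Heerwaarden *et al.* (1989) and Gollier and Schlesinger (1996) reduced the hypothesis to second order stochastic dominance, and Vergnaud (1997) to a weaker form of risk aversion. Denuit and Vermandele (1998) and Cai and Wei (2012) treated contracts that apply separately to each risk of a portfolio.

Balbás *et al.* (2008) asked directly whether the classical contracts are optimal whatever the risk function. They studied a wide family of convex risk functions by duality. They found that a quota-share contract is optimal only in degenerate cases, whereas stop-loss contracts solve their three main examples.

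All these results use risk aversion or convexity, which the Value at Risk ($VaR$) and the ruin probability lack. For a single loss the answer then changes with the criterion. The optimal cover may disappear for large losses (Gajek and Zagrodny, 2004), have a limit (Chi and Tan, 2011), include the smallest losses (Bernard *et al.*, 2015) or be randomized (Acciaio *et al.*, 2023). For portfolios, the normal approximation has been used since de Finetti (1940) to return to the variance, but it gives no exact statement about the original problem.

This paper determines when risk aversion can be dispensed with. Contracts apply claim by claim, the premium is $k>1$ times the expected ceded loss, and the insurer also bears an independent integrable loss $B$ that is not reinsured. The risk function only has to prefer stochastically smaller losses. For compound Poisson portfolios with claims bounded by $M$ there are three main results.

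1. Stop-loss contracts are optimal for all risk functions, claim distributions and frequencies if and only if $B$ satisfies an explicit condition (Theorem 8). If $B$ has a $C^1$ density $p$, the condition is that for every $u\in(0,M)$ there is $h\ge0$ with
$$p(x)+hp'(x)\le k\,p(x+u)\qquad\text{for all }x.$$
For normal, logistic and gamma densities (shape greater than 2) with mode $m$, it reduces to $p(m)\le k\,p(m+M)$ (Theorem 9).

2. Suppose that $B$ has an independent normal component, however small, and that arbitrarily small positive claims occur. Then, beyond some portfolio size, every contract is stochastically dominated by the stop-loss contract with the same retained variance (Theorem 15). The size is the same for all contracts, so stop-loss contracts are exactly optimal for all risk functions at once.

3. For any $B$, including $B=0$, and any portfolio size, restricting attention to stop-loss contracts costs at most $M$ under every translation invariant risk function. The constant is sharp (Theorem 12).

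The closest earlier work we know of concerns background risk. Pomatto *et al.* (2020) show that suitable independent noise turns a difference of means into stochastic dominance. Mu *et al.* (2024a) show that a sufficiently heavy-tailed background risk forces every monotone decision maker to accept a favourable gamble. In our setting this is the regime in which no reinsurance is bought. Our condition also covers light-tailed background risks, for which the retention still depends on the risk function and only the form of the contract is universal. The sources of individual techniques are indicated where they are used.

Section 2 states the problem. Section 3 proves the necessary and sufficient condition, and its sufficiency part also covers some non-Poisson claim numbers. Section 4 evaluates the condition for particular background risks. Section 5 drops the condition, Section 6 deals with large portfolios, and Section 7 concludes.

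## 2. PRELIMINARIES AND NOTATIONS

A claim is described by a point of a probability space $(\Omega,\mathcal F,\mu)$. Its size is $y_0\ge0$, with $0<E(y_0)<\infty$. A *contract* is a measurable function $y$ with $0\le y\le y_0$, giving the retained part of the claim. Since $\Omega$ may contain more information than the size, randomized and non-monotone contracts are allowed. The *stop-loss contracts* are
$$y_0^\alpha=\min\{y_0,\alpha\},\qquad 0\le\alpha\le\infty .$$
Applied to each claim, they are the excess of loss treaties of practice.

The claims $\omega_1,\omega_2,\dots$ have law $\mu$, their number $N$ has mean $\lambda\in(0,\infty)$, and the background risk $B$ is integrable. All of them are independent. Insurer and reinsurer use the same loading factor $k>1$, so the net loss is
$$L(y)=B+\sum_{i=1}^N y(\omega_i)-k\lambda E(y). \tag{1}$$
Given a minimum retained pure premium per claim $S\in[0,E(y_0)]$, the problem is
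$$\begin{cases}\text{Min }\ \rho(L(y))\\ 0\le y\le y_0\\ E(y)\ge S.\end{cases} \tag{2}$$
For $N=1$ and $B=0$ this is the problem of Balbás *et al.* (2008), written for losses instead of wealth.

We write $X\le_{st}X'$ if $P(X>c)\le P(X'>c)$ for every $c$. This order is preserved when an independent variable is added to both sides.

**Assumption 1.** The risk function $\rho$ is a real function on integrable random variables, and $X\le_{st}X'$ implies $\rho(X)\le\rho(X')$. □

No convexity or continuity is required. Examples are $P(X>c)$ and $VaR_\beta(X)=\min\{c:P(X\le c)\ge\beta\}$. Deviation measures are not monotone and are not covered. We call $\rho$ *translation invariant* if $\rho(X+c)=\rho(X)+c$ for constants $c$.

A contract $g$ *dominates* $y$ if $L(g)\le_{st}L(y)$. Taking expectations gives $E(g)\ge E(y)$, so $g$ is feasible whenever $y$ is. Let $V$ be the infimum in (2) and $V_{SL}$ the infimum over feasible stop-loss contracts. We say that *stop-loss contracts are optimal* if $V_{SL}=V$. Our optimality results remain valid in any smaller class of contracts that contains the stop-loss ones. The necessity and sharpness results refer to the full class.

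Throughout the paper $M\in(0,\infty)$. Given a continuous function $\Psi$ on $[0,M]$, we write $\psi(u)=\int_0^u\Psi$.

**Lemma 1.** *Let $y\le M$ be a contract and $\alpha\in[0,M]$. Then $E\psi(y_0^\alpha)\le E\psi(y)$ in each of the following cases.*

*a) $\Psi\le0$ on $(0,\alpha)$ and $\Psi\ge0$ on $(\alpha,M)$.*

*b) $\alpha>0$, the function $\Psi(u)/u-\Psi(\alpha)/\alpha$ has the signs required in a), and*
$$E\big((y_0^\alpha)^2\big)=E(y^2). \tag{3}$$

**Proof.** a) The function $\psi$ is non-increasing on $[0,\alpha]$ and attains its minimum over $[0,M]$ at $\alpha$. Where $y_0\le\alpha$ we have $y\le y_0^\alpha\le\alpha$, and elsewhere $y_0^\alpha=\alpha$. Hence $\psi(y_0^\alpha)\le\psi(y)$ pointwise.

b) Apply a) to $\Psi(u)-u\Psi(\alpha)/\alpha$. The quadratic terms cancel by (3). □

Denote by $\alpha(y)$ the smallest solution of (3) in $[0,\infty]$. It vanishes only for $y=0$, and $y\le M$ implies $\alpha(y)\le M$. If $N$ is Poisson, (3) says that the two aggregate retained losses have the same variance.

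**Proposition 2.** *If a contract $y$ and $\alpha\in(0,\infty)$ satisfy (3), then*
$$E(y_0^\alpha)-E(y)\ge\frac{\|y-y_0^\alpha\|_2^2}{2\alpha}. \tag{4}$$

**Proof.** Put $g=y_0^\alpha$. By (3), $\|y-g\|_2^2=2E(g(g-y))$. Moreover $(\alpha-g)(g-y)\ge0$, because $g=y_0\ge y$ wherever $g<\alpha$. Hence $E(g(g-y))\le\alpha E(g-y)$. □

## 3. OPTIMAL REINSURANCE: A NECESSARY AND SUFFICIENT CONDITION

Problem (2) is not convex, so we compare distributions directly. Let $\mathcal W$ be the set of non-negative $C^1$ functions $w$ on $\mathbb R$ with $w$ and $w'$ bounded. For integrable variables, $X\le_{st}X'$ holds if and only if $E\varphi(X)\le E\varphi(X')$ whenever $\varphi'\in\mathcal W$.

For $\kappa>1$ let $\mathcal C_\kappa$ be the set of functions
$$\Psi(u)=Ew(B+u)-\kappa Ew(B),\qquad w\in\mathcal W. \tag{5}$$
It is a convex cone of $C^1$ functions with $\Psi(0)\le0$, and it contains the negative constants.

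**Condition $C(\kappa,M)$.** For every $u\in(0,M)$ there exists $h\ge0$ such that
$$\Psi(u)\le h\,\Psi'(u)\qquad\text{for all }\Psi\in\mathcal C_\kappa. \tag{6}$$

If $B$ has a $C^1$ density $p$, then (6) is equivalent to
$$p(x)+hp'(x)\le\kappa\,p(x+u)\qquad\text{for all }x\in\mathbb R. \tag{7}$$
Indeed, for compactly supported $w$ an integration by parts gives
$$\Psi(u)-h\Psi'(u)=\int w(x+u)\,\big[p(x)+hp'(x)-\kappa p(x+u)\big]\,dx,$$
and smooth cut-offs extend (6) from these functions to $\mathcal W$. Notice also that (6) passes from $B$ to $B+X$, with the same $h$, if $X$ is independent of $B$. The reason is that $x\mapsto Ew(x+X)$ belongs to $\mathcal W$.

The next two lemmas concern families of functions whose mixtures all change sign at most once. General families of this kind were studied by Quah and Strulovici (2012).

**Lemma 3.** *$C(\kappa,M)$ holds if and only if, for all $\Psi\in\mathcal C_\kappa$ and $u\in(0,M)$, $\Psi(u)>0$ implies $\Psi'(u)\ge0$.*

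**Proof.** The implication clearly follows from (6). Conversely, fix $u$. The convex cone $\{(\Psi(u),\Psi'(u)):\Psi\in\mathcal C_\kappa\}$ does not meet the open quadrant $(0,\infty)\times(-\infty,0)$. By separation there are $h_0,h\ge0$, not both zero, with $h_0\Psi(u)\le h\Psi'(u)$ on $\mathcal C_\kappa$. If $h_0=0$, then $Ew'(B+u)\ge0$ for all $w\in\mathcal W$, which fails for $w(x)=1/(1+e^x)$. So we may divide by $h_0$. □

**Lemma 4.** *Suppose that $C(\kappa,M)$ holds and $y\le M$ is a contract. There exists $\alpha\in[0,M]$ such that $E\psi(y_0^\alpha)\le E\psi(y)$ simultaneously for all $\Psi\in\mathcal C_\kappa$.*

**Proof.** By Lemma 3, a function $\Psi\in\mathcal C_\kappa$ that is positive at some point of $[0,M]$ stays positive up to $M$. Hence there is $\alpha_\Psi\in[0,M]$ with $\Psi\le0$ on $[0,\alpha_\Psi]$ and $\Psi>0$ on $(\alpha_\Psi,M]$. The continuous function
$$\alpha\mapsto E\psi(y_0^\alpha)=\int_0^\alpha\Psi(u)\,\mu(y_0>u)\,du$$
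is non-increasing before $\alpha_\Psi$ and non-decreasing after it. Therefore
$$A_\Psi=\{\alpha\in[0,M]:E\psi(y_0^\alpha)\le E\psi(y)\}$$
is a compact interval, and it contains $\alpha_\Psi$ by Lemma 1a). Compact intervals have a common point if any two of them meet.

Suppose that $\max A_{\Psi_1}<\alpha<\min A_{\Psi_0}$. Then $\Psi_1(\alpha)>0\ge\Psi_0(\alpha)$. Put $\Psi_t=(1-t)\Psi_0+t\Psi_1$ and take $\tau\in[0,1)$ with $\Psi_\tau(\alpha)=0$. This forces $\Psi_\tau\le0$ on $[0,\alpha]$. For $t\in(\tau,1]$ we have $\Psi_t(\alpha)>0$, so $\Psi_t>0$ on $[\alpha,M]$. In the limit, $\Psi_\tau\ge0$ on $[\alpha,M]$.

Lemma 1a) now gives $E\psi_\tau(y_0^\alpha)\le E\psi_\tau(y)$. This is impossible, because the opposite strict inequality holds for both $\psi_0$ and $\psi_1$. □

We pass from one claim to the portfolio by interpolation. Given contracts $g,y\le M$ with laws $F_0,F_1$, let $F_s=(1-s)F_0+sF_1$, with mean $m_s$. Let $T_n^s$ be a sum of $n$ independent variables with law $F_s$, and let $N^*$ have the distribution
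$$P(N^*=n)=(n+1)P(N=n+1)/\lambda .$$
The summands, $B$, $N$ and $N^*$ are taken independent. If $N$ is Poisson, $N^*$ has the same law as $N$.

**Lemma 5.** *If $\varphi'=w\in\mathcal W$, then*
$$E\varphi(L(y))-E\varphi(L(g))=\lambda\int_0^1\big[E\psi_s(y)-E\psi_s(g)\big]\,ds, \tag{8}$$
*where*
$$\Psi_s(u)=Ew\big(B+T^s_{N^*}-k\lambda m_s+u\big)-k\,Ew\big(B+T^s_N-k\lambda m_s\big). \tag{9}$$

**Proof.** Let $H_n(s)=E\varphi(B+T_n^s-k\lambda m_s)$. Differentiating the $n$ factors $F_s$ and the premium gives
$$H_n'(s)=n\int\!\left(\int_0^uEw(B+T^s_{n-1}-k\lambda m_s+t)\,dt\right)(F_1-F_0)(du)-k\lambda(m_1-m_0)\,Ew(B+T_n^s-k\lambda m_s),$$
where the first term is absent for $n=0$. This derivative is bounded by a constant times $n+1$. Since $E(N)<\infty$, we may multiply by $P(N=n)$, sum over $n$ and integrate over $s$. The result is (8). □

**Theorem 6.** *Suppose that for some $r\in[1,k)$*
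$$(n+1)P(N=n+1)\le r\lambda\,P(N=n),\qquad n=0,1,2,\dots, \tag{10}$$
*and that $C(k/r,M)$ holds. Then every contract $y\le M$ is dominated by a stop-loss contract $y_0^\alpha$ with $\alpha\le M$.*

**Proof.** Put $\kappa=k/r$, take $\alpha$ from Lemma 4 and let $g=y_0^\alpha$. Given $\varphi'=w\in\mathcal W$, define
$$w_s(x)=Ew(x+T^s_{N^*}-k\lambda m_s),$$
which belongs to $\mathcal W$. By (10), $P(N^*=n)\le rP(N=n)$, and hence
$$k\,Ew(B+T_N^s-k\lambda m_s)\ge\kappa\,Ew_s(B).$$
Thus $\Psi_s$ equals the function (5) associated with $w_s$ minus a non-negative constant, so $\Psi_s\in\mathcal C_\kappa$. By Lemma 4 the integrand in (8) is non-negative. As $\varphi$ is arbitrary, $L(g)\le_{st}L(y)$. □

**Remark 1.** Inequality (10) holds with $r=1$ for the Poisson distribution. It holds for mixed Poisson distributions whose random intensity is at most $r\lambda$, and with $r=1/(1-q)$ for binomial distributions with claim probability $q<1$. In particular, Theorem 6 applies to a single loss that vanishes with probability $1-q>1/k$, provided that $B$ satisfies $C(k(1-q),M)$. Finitely many independent lines, each satisfying the hypotheses with its own parameters, can be treated one at a time by absorbing the others into $B$. □

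Necessity will be detected by portfolios with rare claims.

**Lemma 7.** *Let $N$ be Poisson. Let $f$ be $C^2$ with $f'$ and $f''$ bounded, and put $\psi(x)=f(x)-f(0)-kf'(0)x$. Suppose that $0<u<v$ and*
$$\psi'(u)>0,\qquad \psi(v)<\min_{[0,u]}\psi. \tag{11}$$
*Let $y_0$ take the values $u$ and $v$ with probability $1/2$ each. There is a contract $y$ such that, for all sufficiently small $\lambda$,*
$$Ef(L(y)-B)<\min_\alpha Ef(L(y_0^\alpha)-B).$$

**Proof.** Let $y$ minimize $\psi$ on $[0,y_0]$ pointwise. By (11), $y_0^\alpha$ fails to do so on $\{y_0=v\}$ if $\alpha\le u$, and on $\{y_0=u\}$ if $\alpha\ge u$. By continuity in $\alpha\in[0,v]$, we get $E\psi(y)<\min_\alpha E\psi(y_0^\alpha)$.

For any contract $g$, the events $N=0$, $N=1$ and $N\ge2$ contribute to $Ef(L(g)-B)$ the respective amounts
$$(1-\lambda)f(0)-k\lambda f'(0)E(g)+O(\lambda^2),\qquad \lambda Ef(g)+O(\lambda^2),\qquad O(\lambda^2),$$
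uniformly in $g$. Their sum is $f(0)+\lambda E\psi(g)+O(\lambda^2)$, and the result follows. □

**Theorem 8.** *Fix $k>1$, $M$ and the law of $B$, and let the claim number be Poisson. The following assertions are equivalent.*

*a) $C(k,M)$ holds.*

*b) For every $(\Omega,\mathcal F,\mu)$, $y_0$ and $\lambda$, every contract $y\le M$ is dominated by a stop-loss contract.*

*c) For every $(\Omega,\mathcal F,\mu)$, $y_0\le M$, $\lambda$ and $S$, and every $\rho$ satisfying Assumption 1, stop-loss contracts are optimal.*

**Proof.** Theorem 6 with $r=1$ shows that a) implies b). Dominance preserves feasibility, so b) implies c).

Suppose that a) fails. By Lemma 3 there are $\Psi\in\mathcal C_k$ and $u_0\in(0,M)$ with $\Psi(u_0)>0>\Psi'(u_0)$. Choose $v\in(u_0,M)$ with $\Psi(v)<\Psi(u_0)$. Let $u$ maximize $\Psi$ on $[0,v]$, with value $t^*>0$. Then $0<u<v$.

Put $\psi_t(x)=\int_0^x(\Psi-t)$. The function $\psi_{t^*}$ is non-increasing on $[0,v]$, and
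$$\psi_{t^*}(v)<\psi_{t^*}(u)=\min_{[0,u]}\psi_{t^*}.$$
Hence $\psi_t$ satisfies (11) for $t\in(0,t^*)$ close to $t^*$.

Since $\Psi-t\in\mathcal C_k$, it comes from some $w\in\mathcal W$. Take $\varphi'=w$ and apply Lemma 7 to $f(x)=E\varphi(B+x)$, whose associated function is $\psi_t$. It shows that c) fails for $\rho(X)=E\varphi(X)$ and $S=0$. □

**Remark 2.** If (6) holds with $h=0$ for every $u$, all functions of $\mathcal C_\kappa$ are non-positive on $[0,M]$, and one may take $\alpha=M$ in Lemma 4. For $y_0\le M$, buying no reinsurance then dominates every contract. This is the phenomenon of Mu *et al.* (2024a). The term $hp'$ in (7) is what admits light-tailed background risks. □

## 4. PARTICULAR BACKGROUND RISKS

For several standard distributions the condition need only be checked at the mode. For these distributions, the Value at Risk alone detects its failure.

**Theorem 9.** *Let $B$ be normal, logistic, or gamma with shape $\nu>2$, with arbitrary location and positive scale. Let $p$ be its density and $m$ its mode. The following assertions are equivalent.*

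*a) $p(m)\le k\,p(m+M)$.*

*b) $C(k,M)$ holds.*

*c) For every Poisson portfolio with $y_0\le M$ and $S=0$, and every $\beta\in(0,1)$, stop-loss contracts are optimal for $VaR_\beta$.*

*If $B$ is normal with variance $\sigma^2$, a) reads $M^2\le2\sigma^2\ln k$.*

**Proof.** In all three cases $p$ is $C^1$ with bounded derivative, has a unique maximum at $m$, and decreases strictly after $m$. Put $\ell=p'/p$ on $\{p>0\}$. For $u>0$ we have $p(x+u)/p(x)=R_u(\ell(x))$, where in standard units $R_u(\ell)$ equals, respectively,
$$e^{u\ell-u^2/2},\qquad \Big(\cosh\frac u2-\ell\sinh\frac u2\Big)^{-2},\qquad e^{-u}\Big(1+\frac{u(1+\ell)}{\nu-1}\Big)^{\nu-1}.$$
Each of these functions is increasing and convex on the range of $\ell$, and $R_u(0)=p(m+u)/p(m)$.

Assume a) and let $u\in(0,M)$, so that $kR_u(0)\ge1$. With $h=R_u'(0)/R_u(0)\ge0$, convexity gives
$$1+h\ell\le R_u(\ell)/R_u(0)\le kR_u(\ell).$$
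This is (7) where $p>0$, and elsewhere $p=p'=0$. Thus b) holds, and b) implies c) by Theorem 8.

Suppose that a) fails. Take $u_0\in(0,M)$ with $p(m)=kp(m+u_0)$. For $u\ge u_0$ put $c=m+u$ and $f(x)=P(B+x>c)$. The function $\psi$ of Lemma 7 has derivative $p(c-x)-kp(c)$.

For $u=u_0$ this derivative is negative except at $x=u_0$, so $\psi(M)<\min_{[0,u]}\psi$. The strict inequality persists for $u$ slightly greater than $u_0$, and then $\psi'(u)=p(m)-kp(m+u)>0$. Lemma 7 with $v=M$ provides a portfolio, a contract $y$ and a number $\beta$ such that
$$P(L(y)>c)<1-\beta<\min_\alpha P(L(y_0^\alpha)>c).$$
Since $L(y)$ has a continuous distribution, $VaR_\beta(L(y))<c\le VaR_\beta(L(y_0^\alpha))$ for all $\alpha$. Hence c) fails. □

For example, with a loading of 25% a normal background risk with $\sigma\ge1.5M$ suffices. In the normal case the dominating retention is explicit.

**Proposition 10.** *a) If $B$ has a positive $C^2$ density with $(\ln p)''\ge-2M^{-2}\ln\kappa$, then (7) holds with $h=u$ for all $u\in(0,M]$.*

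*b) If (6) holds with $h=u$ for all $u\in(0,M)$, then $\Psi(u)/u$ is non-decreasing on $(0,M]$ for every $\Psi\in\mathcal C_\kappa$. If moreover $\kappa=k/r$, one may take $\alpha=\alpha(y)$ in Theorem 6.*

**Proof.** a) With $\ell=p'/p$, Taylor's formula gives
$$\kappa p(x+u)\ge p(x)e^{u\ell(x)}\ge p(x)(1+u\ell(x)).$$

b) The inequality $\Psi(u)\le u\Psi'(u)$ says that $\Psi(u)/u$ has non-negative derivative. For $y\neq0$, Lemma 1b) then replaces Lemma 4 in the proof of Theorem 6. The case $y=0$ is trivial. □

## 5. ARBITRARY BACKGROUND RISKS AND PARTICULAR CONTRACTS

In this section $N$ is Poisson and $B$ is any integrable variable, for instance $B=0$. We first need a comparison lemma.

The link between ordered moment generating functions and stochastic dominance in large samples is due to Aubrun and Nechita (2009); see also Mu *et al.* (2024b). The proof below differentiates a tail probability along an exponential family, as Zubkov and Serov (2013) and Harremoës (2016) do for particular distributions.

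**Lemma 11.** *For $j=1,2$ let $X_j$ be a constant $c_j$ plus a compound Poisson variable with non-zero finite Lévy measure $\nu_j$ on $(0,M]$. Put $\Lambda_j(b)=\ln Ee^{bX_j}$. If $\Lambda_1(b)/b\le\Lambda_2(b)/b$ for all $b\ne0$, then $X_1\le_{st}X_2+M$.*

**Proof.** Letting $b\to-\infty$ gives $c_1\le c_2$. We must show that $P(X_1>x+M)\le P(X_2>x)$, which is trivial for $x<c_2$. Assume $x\ge c_2$, put $x_1=x+M$ and $x_2=x$, and define
$$q_j(b)=E\big(e^{bX_j-\Lambda_j(b)};\,X_j>x_j\big).$$
The Esscher transform with parameter $b$ replaces $\nu_j(du)$ by $e^{bu}\nu_j(du)$. Since $x_j\ge c_j$, it follows that $q_j(-\infty)=0$ and $q_j(+\infty)=1$.

Use the compound Poisson identity $E((X_j-c_j)f(X_j))=\int u\,Ef(X_j+u)\,\nu_j(du)$ and the formula $\Lambda_j'(b)=c_j+\int ue^{bu}\nu_j(du)$. They give
$$q_j'(b)=e^{bx_j-\Lambda_j(b)}G_j(b),\qquad G_j(b)=\int u\,E\big(e^{b(X_j+u-x_j)};\,0<X_j+u-x_j\le u\big)\,\nu_j(du).$$
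The function $G_j$ is positive because $q_j$ is not constant. Its exponents lie in $(0,M]$, so $G_1$ is non-decreasing and $e^{-bM}G_2$ is non-increasing. Consider the ratio
$$\frac{q_1'(b)}{q_2'(b)}=e^{\Lambda_2(b)-\Lambda_1(b)}\,\frac{G_1(b)}{e^{-bM}G_2(b)},$$
and let $\gamma$ be its value at $0$. The ratio is at most $\gamma$ for $b<0$ and at least $\gamma$ for $b>0$. Integration yields
$$q_1(0)\le\gamma q_2(0),\qquad 1-q_1(0)\ge\gamma(1-q_2(0)).$$
The first inequality gives $q_1(0)\le q_2(0)$ if $\gamma\le1$, and the second gives it if $\gamma\ge1$. □

**Theorem 12.** *Let $N$ be Poisson.*

*a) If $y\le M$ is a contract and $\alpha=\alpha(y)$, then*
$$L(y_0^\alpha)\le_{st}L(y)+M-(k-1)\lambda\big(E(y_0^\alpha)-E(y)\big). \tag{12}$$

*b) Let $\rho$ be translation invariant. If $y_0\le M$, then $V_{SL}\le V+M$. If $y_0$ is only integrable and $S=0$, then*
$$V_{SL}\le V+\inf_{M>0}\big\{M+k\lambda E(y_0-M)^+\big\}.$$

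*c) For every $k>1$, the bound $V_{SL}\le V+M$ becomes false if $M$ is replaced by a smaller constant, even for $B=0$ and $\rho$ a Value at Risk.*

**Proof.** a) We may assume $y\ne0$. Put $g=y_0^\alpha$ and
$$X_1=\sum_{i\le N}g(\omega_i)-\lambda E(g),\qquad X_2=\sum_{i\le N}y(\omega_i)-\lambda E(y).$$
For $b\ne0$ and $\Psi(u)=e^{bu}-1$ we have $\Lambda_1(b)/b=\lambda E\psi(g)$ and $\Lambda_2(b)/b=\lambda E\psi(y)$. Whatever the sign of $b$, $\Psi$ is convex and vanishes at $0$, so $\Psi(u)/u$ is non-decreasing. Lemmas 1b) and 11 give $X_1\le_{st}X_2+M$. Now (12) follows from
$$L(g)=B+X_1-(k-1)\lambda E(g),\qquad L(y)=B+X_2-(k-1)\lambda E(y).$$

b) By (4), $y_0^{\alpha(y)}$ is feasible whenever $y$ is, and the term subtracted in (12) is non-negative. This proves the first bound. For the second, apply a) to $y_M=\min\{y,M\}$ and use the pointwise inequality
$$L(y_M)\le L(y)+k\lambda E(y-M)^+. \tag{13}$$

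c) Take $\mu$ atomless, $y_0=M$, $\lambda=1/k$, $B=0$ and $S=0$. Let $y=M\chi_A$ with $\mu(A)=\theta\in(0,1)$, and let $\beta=e^{-\theta\lambda}$. No claim is retained with probability $\beta$, so $VaR_\beta(L(y))=-\theta M$.

On the other hand, $L(y_0^\alpha)=\min\{\alpha,M\}(N-1)$ is negative with probability at most $e^{-\lambda}<\beta$. Hence $V_{SL}\ge0$. Let $\theta\to1$. □

The saving in (12) is proportional to $\lambda$, while the error $M$ is fixed. Consequently, any given contract that is not a stop-loss is eventually dominated, even if the claims are unbounded.

**Theorem 13.** *Let $N$ be Poisson and $y_0$ integrable. Let $y$ be a contract that is not almost surely equal to a stop-loss contract. There exist $\alpha<\infty$ and $\eta>0$ such that $L(y_0^\alpha)\le_{st}L(y)-\eta\lambda$ for all sufficiently large $\lambda$.*

**Proof.** As $M\to\infty$, the retention $\alpha_M=\alpha(y_M)$ increases to some $\alpha_\infty>0$, which satisfies (3) by monotone convergence. We have $E(y_0^{\alpha_\infty})>E(y)$. This follows from (4) if $\alpha_\infty<\infty$, and from $y\ne y_0$ otherwise. Therefore
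$$2\eta=(k-1)\big(E(y_0^{\alpha_M})-E(y_M)\big)-kE(y-M)^+$$
is positive for some $M$. By (12) and (13), $L(y_0^{\alpha_M})\le_{st}L(y)+M-2\eta\lambda$. It suffices to take $\lambda\ge M/\eta$. □

**Remark 3.** The required size can be moderate. Let $y_0$ be uniform on $[0,1]$, let $k=1.25$, and consider the quota-share contract $y=y_0/2$. Then $\alpha(y)\approx0.3264$ and $E(y_0^{\alpha(y)})-E(y)\approx0.0231$. By (12) with $M=1/2$, this quota-share is dominated as soon as $\lambda\ge87$. □

**Remark 4.** No stop-loss contract with $0<\alpha<\infty$ can be discarded if $B$ is zero or normal. For $b=(\ln k)/\alpha$ we have
$$\ln Ee^{bL(y)}=\ln Ee^{bB}+\lambda E(e^{by}-1-kby),$$
and $y_0^\alpha$ is the unique minimizer. Thus the retention does depend on the risk function. □

## 6. LARGE PORTFOLIOS

The size required in Theorem 13 depends on the contract, so that theorem does not give exact optimality for any fixed portfolio. We now obtain a size that works for all contracts. A contract far from its matching stop-loss is handled by (12). A contract close to it retains many small claims, and these claims provide the background risk required in Section 3.

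**Lemma 14.** *Fix $\sigma>0$, $M$ and $k>1$. There exist $\delta,D>0$ with the following property. Let $Z$ be standard normal, and let $X$ be an independent compound Poisson variable with jumps in $(0,\delta]$ and variance at least $D$. Then the density $p$ of $\sigma Z+X$ satisfies*
$$p(x)+up'(x)\le k\,p(x+u),\qquad x\in\mathbb R,\quad 0<u\le M. \tag{14}$$

**Proof.** Let $\nu$ be the Lévy measure of $X$ and $\Lambda(b)=\ln Ee^{b(\sigma Z+X)}$. The density $p_b(t)=e^{bt-\Lambda(b)}p(t)$ is that of a normal variable with variance $\sigma^2$ plus an independent compound Poisson variable with Lévy measure $e^{bu}\nu(du)$. Its mean is $\Lambda'(b)$ and its variance is
$$v(b)=\Lambda''(b)=\sigma^2+\int u^2e^{bu}\nu(du).$$
Since $v\ge\sigma^2$, the equation $\Lambda'(b)=x$ has a unique solution $b(x)$ for every real $x$, and $b(x)$ increases with $x$.

*Step 1: local estimates.* Here all implied constants depend only on $\sigma$. Write $p_b$ as the convolution of the $N(0,\sigma^2/2)$ density $f$ with the law of an infinitely divisible variable $Y$. The variance of $Y$ is at least $v(b)/2$.

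The Berry–Esseen theorem (Feller, 1971, Section XVI.5) bounds the uniform distance between the distribution function of a sum of $n$ i.i.d. variables $\xi_i$ and the normal one with the same mean and variance by
$$\frac{3n\,E|\xi_1-E\xi_1|^3}{(n\operatorname{Var}\xi_1)^{3/2}}.$$
Split $Y$ into $n$ i.i.d. terms and let $n\to\infty$. Then $nE|\xi_1-E\xi_1|^3$ tends to $\int u^3e^{bu}\nu(du)\le\delta v(b)$. So the distance for $Y$ is $O(\delta/\sqrt{v(b)})$.

Let $n_b$ be the normal density with mean $\Lambda'(b)$ and variance $v(b)$. Convolve with $f^{(j)}$ and integrate by parts. Since $f^{(j+1)}$ is integrable, we obtain
$$\sup_t|p_b^{(j)}(t)-n_b^{(j)}(t)|=O\big(\delta/\sqrt{v(b)}\big),\qquad j=0,1,2 .$$
For $b=b(x)$ we have $n_b(x)=(2\pi v(b))^{-1/2}$, $n_b'(x)=0$ and $n_b''(x)=-n_b(x)/v(b)$. For small $\delta$ it follows that
$$(\ln p_b)'(x)=O(\delta),\qquad (\ln p_b)''(x)=-1/v(b)+O(\delta).$$
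Thus there is $K=K(\sigma)$ such that $\ell=p'/p$ satisfies, for all $x$,
$$|\ell(x)+b(x)|\le K\delta,\qquad \ell'(x)\ge-\frac1{v(b(x))}-K\delta. \tag{15}$$

Put $Q=\max\{2/\sigma,\,4M/\sigma^2\}$. Choose $\delta$ so small that (15) holds and $K\delta\le\min\{1,\sigma^{-2},M^{-2}\ln k\}$. Then choose $D$ with $e^{(Q+1)\delta}/D\le M^{-2}\ln k$.

*Step 2: points with $|\ell(x)|\ge Q$.* Put $z=u\ell(x)$. If $z\le-1$, (14) is trivial. Otherwise
$$z-\ln(1+z)\ge\tfrac14\min\{z^2,|z|\}\ge u^2/\sigma^2 .$$
By (15), $\ell'\ge-2/\sigma^2$ everywhere. Hence
$$p(x+u)\ge p(x)e^{z-u^2/\sigma^2}\ge p(x)(1+z).$$

*Step 3: points with $|\ell(x)|<Q$.* For $t\ge x$, (15) gives $b(t)\ge b(x)\ge-Q-1$, so $v(b(t))\ge e^{-(Q+1)\delta}D$. Therefore $\ell'\ge-2M^{-2}\ln k$ on $[x,\infty)$, and (14) follows as in Proposition 10a). □

A compound Poisson loss with an independent normal term is the one-period version of the perturbed model of Dufresne and Gerber (1991).

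**Theorem 15.** *Let $N$ be Poisson. Suppose that $y_0\le M$ and that $\mu(0<y_0\le\delta)>0$ for every $\delta>0$. Suppose also that $B=\sigma Z+B'$, where $\sigma>0$, $Z$ is standard normal and $B'$ is independent of $Z$.*

*There exists $\lambda_0$, depending only on $k$, $\sigma$, $M$ and the law of $y_0$, such that for $\lambda\ge\lambda_0$ every contract $y$ is dominated by $y_0^{\alpha(y)}$. In particular, for $\lambda\ge\lambda_0$ stop-loss contracts are optimal for every $S$ and every $\rho$ satisfying Assumption 1.*

**Proof.** We may assume $B'=0$ and $y\ne0$. Put $\alpha=\alpha(y)$ and $g=y_0^\alpha$. Define
$$u_0=\sigma\sqrt{2\ln k},\qquad x_0=M/\sigma^2+1/\sigma .$$
Since $k>1$, there is $\alpha_0\in(0,u_0)$ such that
$$(e^{x_0a}-k)/a\le-k/u_0\qquad\text{for }0<a\le\alpha_0. \tag{16}$$
Take $\delta$ and $D$ from Lemma 14, decreasing $\delta$ if necessary so that $\delta\le\alpha_0$. Let $A=\{y_0\le\delta\}$ and $d=\|y_0\chi_A\|_2>0$. Put
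$$\lambda_0=\frac1{d^2}\max\Big\{\frac{8M^2}{k-1},\,4D\Big\},$$
and let $\lambda\ge\lambda_0$.

*Case 1: $\alpha\le\alpha_0$.* Let $p$ be the density of $\sigma Z$, and let $w_s$ be as in the proof of Theorem 6. Since $N^*$ has the law of $N$, (9) becomes
$$\Psi_s(u)=\int w_s(c)\,p(c)\,\big(W_{c/\sigma^2}(u)-k\big)\,dc,\qquad W_x(u)=e^{xu-u^2/(2\sigma^2)}.$$
Put $J_x(u)=(W_x(u)-k)/u$. By Lemmas 1b) and 5, it suffices to show for every real $x$ that $J_x\le J_x(\alpha)$ on $(0,\alpha)$ and $J_x\ge J_x(\alpha)$ on $(\alpha,M)$.

The inequality $J_x'(u)\ge0$ is (7) at the point $\sigma^2x-u$, with $h=u$ and $\kappa=k$. By Proposition 10a), applied with $u_0$ in place of $M$, $J_x$ is non-decreasing on $(0,u_0]$. It remains to consider $u\in(u_0,M)$.

If $x\ge x_0$, then $W_x''/W_x=(x-u/\sigma^2)^2-\sigma^{-2}\ge0$ on $[0,M]$. Since $W_x(0)=1<k$, $J_x$ is non-decreasing on all of $(0,M]$. If $x<x_0$, then (16) gives $J_x(\alpha)\le-k/u_0\le J_x(u)$ for $u\ge u_0$.

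*Case 2: $(k-1)\lambda(E(g)-E(y))\ge M$.* The conclusion follows from (12).

*Case 3: neither of the previous cases holds.* By (4) and $\alpha\le M$,
$$\|y-g\|_2^2\le\frac{2M^2}{(k-1)\lambda}\le\frac{d^2}4 .$$
Since $\alpha>\delta$, we have $g=y_0$ on $A$, and so $\|y\chi_A\|_2\ge d/2$. Both $y$ and $g$ are at most $\delta$ on $A$. Consequently,
$$\lambda\int_{(0,\delta]}u^2F_s(du)\ge\lambda d^2/4\ge D\qquad\text{for all }s\in[0,1].$$

Let $X_s$ be the sum of the jumps of $T_N^s$ lying in $(0,\delta]$. It is independent of the remaining jumps and satisfies the hypotheses of Lemma 14. Thus $\sigma Z+X_s$, in the role of background risk, satisfies (6) with $\kappa=k$ and $h=u$. The same is then true of $\sigma Z+T_N^s-k\lambda m_s$.

By (9) and Proposition 10b), $\Psi_s(u)/u$ is non-decreasing on $(0,M]$. Lemmas 1b) and 5 give $L(g)\le_{st}L(y)$. □

**Remark 5.** The normal component cannot be omitted. Let $B=0$, let $\mu$ be atomless, and fix any $\lambda$. On $\{y_0\ge E(y_0)\}$ we have $y_0^\alpha\ge E(y_0^\alpha)$ for all $\alpha$. Hence $L(y_0^\alpha)\ge0$ whenever at least $k\lambda$ claims of this kind occur. This event has a probability $\varepsilon>0$ that does not depend on $\alpha$.

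Now take $y=y_0\chi_A$, with $A\subset\{y_0>0\}$ of small positive measure. Then $P(L(y)<0)\ge e^{-\lambda\mu(A)}>1-\varepsilon$, so no stop-loss contract dominates $y$. □

## 7. CONCLUSIONS

Under the expected value principle with a positive loading, the optimality of per-claim stop-loss contracts need not rest on risk aversion. For Poisson portfolios with bounded claims, we have characterized the independent integrable background risks under which it holds for every risk function respecting first order stochastic dominance, whatever the claim distribution and frequency. In a large portfolio with arbitrarily small claims, any normal perturbation is enough. Without background risk, other contracts gain at most one maximal claim under a translation invariant risk function.

The arguments use the per-claim form of the contracts and the independence of the claims. They do not cover contracts on the aggregate loss of several claims, nor negative binomial claim numbers, which violate (10).

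## REFERENCES

[1] Acciaio, B., H. Albrecher and B. García Flores, 2023. "Optimal reinsurance from an optimal transport perspective". arXiv:2312.06811.

[2] Arrow, K.J., 1963. "Uncertainty and the welfare economics of medical care". *American Economic Review*, 53, 941-973.

[3] Aubrun, G. and I. Nechita, 2009. "Stochastic domination for iterated convolutions and catalytic majorization". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45, 611-625.

[4] Balbás, A., B. Balbás and A. Heras, 2008. "Optimal reinsurance with general risk functions". Technical Report 3/08, Concordia University. Journal version: "Optimal reinsurance with general risk measures", *Insurance: Mathematics and Economics*, 44 (2009), 374-384.

[5] Bernard, C., X. He, J.-A. Yan and X.Y. Zhou, 2015. "Optimal insurance design under rank-dependent expected utility". *Mathematical Finance*, 25, 154-186.

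[6] Borch, K., 1960. "An attempt to determine the optimum amount of stop loss reinsurance". *Transactions of the 16th International Congress of Actuaries*, I, 597-610.

[7] Cai, J. and W. Wei, 2012. "Optimal reinsurance with positively dependent risks". *Insurance: Mathematics and Economics*, 50, 57-63.

[8] de Finetti, B., 1940. "Il problema dei pieni". *Giornale dell'Istituto Italiano degli Attuari*, 11, 1-88.

[9] Denuit, M. and C. Vermandele, 1998. "Optimal reinsurance and stop-loss order". *Insurance: Mathematics and Economics*, 22, 229-233.

[10] Dufresne, F. and H.U. Gerber, 1991. "Risk theory for the compound Poisson process that is perturbed by diffusion". *Insurance: Mathematics and Economics*, 10, 51-59.

[11] Feller, W., 1971. *An introduction to probability theory and its applications, vol. II*, 2nd ed. John Wiley & Sons, New York.

[12] Gajek, L. and D. Zagrodny, 2004. "Reinsurance arrangements maximizing insurer's survival probability". *Journal of Risk and Insurance*, 71, 421-435.

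[13] Gollier, C. and H. Schlesinger, 1996. "Arrow's theorem on the optimality of deductibles: A stochastic dominance approach". *Economic Theory*, 7, 359-363.

[14] Harremoës, P., 2016. "Bounds on tail probabilities in exponential families". arXiv:1601.05179.

[15] Mu, X., L. Pomatto, P. Strack and O. Tamuz, 2024a. "Background risk and small-stakes risk aversion". *American Economic Review: Insights*, 6, 262-276.

[16] Mu, X., L. Pomatto, P. Strack and O. Tamuz, 2024b. "Monotone additive statistics". *Econometrica*, 92, 995-1031.

[17] Pomatto, L., P. Strack and O. Tamuz, 2020. "Stochastic dominance under independent noise". *Journal of Political Economy*, 128, 1877-1900.

[18] Quah, J.K.-H. and B. Strulovici, 2012. "Aggregating the single crossing property". *Econometrica*, 80, 2333-2348.

[19] Van Heerwaarden, A.E., R. Kaas and M.J. Goovaerts, 1989. "Optimal reinsurance in relation to ordering of risks". *Insurance: Mathematics and Economics*, 8, 11-17.

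[20] Vergnaud, J.-C., 1997. "Analysis of risk in a non expected utility framework and application to the optimality of the deductible". *Revue Finance*, 18, 155-167.

[21] Zubkov, A.M. and A.A. Serov, 2013. "A complete proof of universal inequalities for the distribution function of the binomial law". *Theory of Probability and its Applications*, 57, 539-544.

[22] Chi, Y. and K.S. Tan, 2011. "Optimal reinsurance under VaR and CVaR risk measures: A simplified approach". *ASTIN Bulletin*, 41, 487-509.
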